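# PrefixSketch: A Linear Sketch for Unbiased Inner-Product and Multi-Way Join Estimation with Near-Oracle Variance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches estimate join sizes poorly when frequent items collide. JoinSketch avoids such collisions by storing frequent items separately, but its variance bound covers two insertion-only streams and depends on which items happen to be stored. We design PrefixSketch, which obtains the benefit of separating the $k$ most frequent items without identifying them. It is linear, exactly unbiased, and applies to every fixed equi-join query, cyclic or not.

Assume fully random hash functions. Let $n\ge C\varepsilon^{-6}(k+L^2\log L)$ be a power of two, where $C$ depends on the query and $L$ is logarithmic in $n$, the domain size and the largest frequency. With $(1+\varepsilon)n$ counters per stream, the variance is $O(\Phi_k/n)+2^{-L}$. Here $\Phi_k$ is the product of the squared norms of the streams, minus the same product for their $k$ largest entries. For nonnegative frequencies, the variance exceeds that of an $n$-counter sketch with the best $k$ items separated for free by at most $\varepsilon\Phi_k/n+2^{-L}$. For inner products the leading constant is $2+\varepsilon$, and 2 is optimal among unbiased sketches that apply one linear map to two real vectors.

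## 1 INTRODUCTION

The size of the join of two data streams is the inner product of their frequency vectors $f$ and $g$. Query optimizers and network monitors need this statistic, and its analogue for several streams, from small one-pass summaries. The AGMS and Fast-AGMS sketches [2, 3] estimate it without bias, with variance at most $2\|f\|^2\|g\|^2/n$ for $n$ counters.

On skewed data, much of this variance comes from collisions between frequent items. JoinSketch, by Wang et al. [1], keeps parts $f_U,g_U$ of the streams in exact tables and sends the remainders $f_I,g_I$ to a Fast-AGMS sketch. Its main theorem bounds the variance by a quantity of order

$$\big(\|f_U\|^2\|g_I\|^2+\|f_I\|^2\|g_U\|^2+\|f_I\|^2\|g_I\|^2\big)/n .$$

This theorem has three limitations. First, the split depends on the arrival order, so $f_I$ and $g_I$ need not be small. Second, deletions are not supported. Third, the proposed extension to multi-way joins has no variance bound.

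Sparse recovery can enforce a good split, in the manner of skimmed sketches [5, 6]. However, approximating a vector in $\mathbb R^N$ to within a constant times its best $k$-term error takes $\Omega(k\log(N/k))$ linear counters [7]. Along this route, each separated item costs logarithmically many counters.

We propose PrefixSketch, based on the observation that cancelling a collision does not require the names of the colliding items. A few more bits of their hash values usually suffice. Many bits are needed only for rare collisions, and these matter only when the items are so frequent that many bits can be read above the noise.

**Key Contributions:**

- We give an exactly unbiased linear sketch for every fixed equi-join query (Theorem 2). It supports deletions and merging, and does not depend on the arrival order.
- Under the conditions in the abstract, we prove that $\varepsilon n$ extra counters nearly match ideal separation of $k$ tuples per stream (Theorem 3). In particular, $O(k+L^2\log L)$ counters give variance $O(\Phi_k/k)+2^{-L}$. This improves on the $O(kL)$ counters of standard recovery whenever $k\gg L\log L$.
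- For unbiased linear sketches of real vectors over large domains, we show that the order $\Phi_k/n$ is optimal in the worst case for every query. For inner products with a common linear map, the constant 2 is also optimal (Theorem 8).

Our constants are very large. The contribution is theoretical, and we report no experiments.

## 2 BACKGROUND

### 2.1 Problem Definition

A query is a loopless multigraph without isolated vertices. Its $q$ vertices are streams, and its set $E$ of $D$ edges lists the equality predicates, so $q\le 2D$. An attribute shared by more than two streams is expressed by a chain of predicates.

A tuple $t$ of stream $a$ has a value $t_e\in[N]$ for each edge $e$ at $a$. Updates add positive or negative amounts to its frequency $f_a(t)$. We assume $|f_a(t)|\le M$, where $M\ge1$.

Let $\Omega=\mathbb F_2^{E\times[N]}$, and identify $t$ with the vector that has ones at the positions $(e,t_e)$. Tuples $t_1,\dots,t_q$ join exactly when their sum is zero. With $*$ denoting convolution, the join size is therefore

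$$J=(f_1*\cdots*f_q)(0).$$

The inner product is the case $q=2$, $D=1$.

We write $\|x\|$ for the Euclidean norm, $x_{-k}$ for $x$ with its $k$ entries of largest magnitude set to zero, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. Put

$$\sigma_a=\|(f_a)_{-k}\|,\qquad \Phi_k=\prod_a\|f_a\|^2-\prod_a\big(\|f_a\|^2-\sigma_a^2\big).$$

For every $a$,

$$\sigma_a^2\prod_{b\ne a}\|f_b\|^2\le\Phi_k. \tag{1}$$

Hash functions are fully random and are not charged to space. Time counts arithmetic operations. Constants may depend on $D$ unless called absolute.

### 2.2 Standard Tools

Bonami's inequality [11, Theorem 9.21] states that a polynomial $P$ of degree at most $j$ in independent uniform signs satisfies

$$\|P\|_{L^p}\le(p-1)^{j/2}\|P\|_{L^2}\qquad(p\ge2). \tag{2}$$

By Minkowski's inequality in $L^{p/2}$, it also holds for the Euclidean norm of a vector of such polynomials.

Let $\xi:\Omega\to\{\pm1\}$ be a uniformly random character, obtained by giving each pair in $E\times[N]$ an independent sign. Let each $x_a$ be supported on the tuples of stream $a$. For $A\subseteq[q]$, Parseval's identity, Hölder's inequality and (2) give

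$$\Big\|\mathop{*}_{a\in A}x_a\Big\|^2=\mathbb E\prod_{a\in A}\Big(\sum_t x_a(t)\xi(t)\Big)^2=O\Big(\prod_{a\in A}\|x_a\|^2\Big). \tag{3}$$

We also use known sparse recovery results, in the following form.

**Lemma 1.** *There is an absolute $C_0\ge1$ such that, for $1\le s\le U\le2^\ell$, there is a random linear sketch on $\mathbb R^U$ with this property. For each fixed $x$, with probability $1-2^{-\ell}$ the decoder returns an $O(s+\ell)$-sparse $\tilde x$ with $\|\tilde x-x\|\le C_0\|x_{-s}\|$. Updates take time $\ell^{O(1)}$, and one can have either*

*(a) $O((s+\ell)\log(eU/s))$ counters and decoding time $U\ell^{O(1)}$, or*

*(b) $O(s\ell)$ counters and decoding time $s\ell^{O(1)}$.*

*Proof.* (a) Hash the coordinates into $\lceil s/\ell\rceil$ groups. By Chernoff bounds, with the required probability each group has $O(\ell U/s)$ coordinates, including at most $s'=O(\ell)$ of the $s$ largest. Apply to each group a normalized random sign matrix $A$ with $O(\ell\log(eU/s))$ rows.

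Except with probability $2^{-3\ell}$, $A$ has the restricted isometry property of order $O(s')$ with a small constant, and at most doubles the norm of the group's remaining coordinates [13, Chapter 9]. Under this property, orthogonal matching pursuit recovers an $s'$-sparse $x'$ from $Ax'+e$ with error $O(\|e\|)$ in $O(s')$ iterations [12]. Sum the squared errors over the groups.

(b) Pad the universe to size $2^{O(\ell)}$. Within the stated bounds, ExpanderSketch [14] lists $O(s)$ coordinates, including every nonzero one with $x_i^2\ge\|x_{-s}\|^2/s$. CountSketch [4] estimates each listed coordinate to within $\|x_{-s}\|/\sqrt s$. The listed coordinates, the unlisted ones among the $s$ largest, and the rest each contribute $O(\|x_{-s}\|^2)$ to the squared error. □

### 2.3 Sketch-Based Join Size Estimation

Let $n$ be a power of two, let $G_0=\mathbb F_2^{\log_2 n}$, and let $h_0:\Omega\to G_0$ be a uniformly random linear map. Stream $a$ adds $\xi(t)f_a(t)$ to counter $h_0(t)$. The convolution of the $q$ arrays, evaluated at zero, is

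$$Z(f_1,\dots,f_q)=\sum_{\omega}\xi(\omega)\,\mathbf 1\{h_0(\omega)=0\}\,(f_1*\cdots*f_q)(\omega). \tag{4}$$

This is a characteristic-two form of the sketches in [8, 9, 10]. For inner products it is Fast-AGMS.

Suppose an oracle stores, for free, the restriction $f_a^S$ of each $f_a$ to a set $S_a$ of at most $k$ tuples. It can then replace the contribution $Z(f_1^S,\dots,f_q^S)$ by the exact join size of these restrictions. Define

$$W_S=\mathop{*}_a|f_a|-\mathop{*}_a|f_a^S|,\qquad V_S=\frac1n\sum_{\omega\ne0}W_S(\omega)^2,\qquad V_k=\min_S V_S .$$

The values $\xi(\omega)$ are orthonormal, so $V_S$ is exactly the oracle's variance for nonnegative frequencies.

Take each $S_a$ to be the $k$ largest tuples. Then $W_S\le\sum_a|(f_a)_{-k}|*\mathop{*}_{b\ne a}|f_b|$, so (1) and (3) apply. For inner products, each $W_S(\omega)$ with $\omega\ne0$ has at most two terms, and Cauchy–Schwarz applies. Hence

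$$V_k=O(\Phi_k/n)\ \text{ in general},\qquad V_k\le2\Phi_k/n\ \text{ for inner products}. \tag{5}$$

With one array in its infrequent part, JoinSketch outputs $Z(f,g)-Z(f_U,g_U)+\langle f_U,g_U\rangle$, where $0\le f_U\le f$ and $0\le g_U\le g$. If its tables hold at most $k$ items per stream, its variance is therefore at least $V_k$ for every arrival order.

Theorem 3 of [1] gives the two mixed terms coefficient 1, but its proof omits their covariance. For $f=g=(T,1)$ and $f_U=g_U=(T,0)$, the variance is $4T^2/n$, whereas the stated bound is $(2T^2+2)/n$. We therefore compare against $V_k$.

## 3 PREFIXSKETCH

### 3.1 Rationale of PrefixSketch

The error in (4) comes from *false matches*: combinations of tuples whose sum $\omega$ is nonzero but hashes to zero. We extend $h_0$ by further digits of $d$ bits each. A false match is exposed by the first nonzero digit of the hash of $\omega$, and the chance of surviving $r$ digits is $2^{-dr}$.

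We estimate the sums over hash prefixes of all lengths $r$, with noise growing like $(O(d))^r$. For a large constant $d$, the decay outweighs this growth. The estimates are cheap because a prefix containing just one frequent tuple reveals that tuple's next digit. Only prefixes containing several frequent tuples need new counters, and their number falls geometrically.

Finally, we choose which false matches to subtract using randomness independent of $\xi$. This keeps the estimator exactly unbiased.

### 3.2 Data Structure and Operations

**Parameters.** Put

$$d'=d+2,\quad \lambda=40d'C_0,\quad \Lambda=3\lambda,\quad \Gamma=2\Lambda^q,\quad B=2^d .$$

Fix $d\ge4D+2$ such that $B\ge2(\Gamma\Lambda)^2$. This is possible because $\Gamma\Lambda$ is polynomial in $d$. For an integer $L\ge\log_2(nNM)$ and $\varepsilon\in(0,1]$, put

$$\ell=c_1L,\quad \delta=2^{-\ell},\quad \alpha=c_2\varepsilon/\log_2(2/\varepsilon),\quad K=\lceil\alpha n\rceil .$$

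The integer $c_1$ is chosen large and then $c_2>0$ small, both depending only on $D$. We also use the constant $C_1\ge1$ of Lemma 5.

**Cells.** Extend $h_0$ to a uniformly random linear map $h:\Omega\to G_0\times(\mathbb F_2^d)^L$. Let $h_r$ be its truncation to $G_r=G_0\times(\mathbb F_2^d)^r$. Elements of $G_r$ are *cells* of depth $r$, and dropping the last digit gives a cell's parent. Let $Q_r\subset G_r$ consist of the $B-1$ nonzero children of the zero cell. For a vector $x$ on tuples, write

$$z_r(x)[u]=\sum_{t:\,h_r(t)=u}x(t).$$

Each stream, with frequency vector $f$, keeps the three components below. Only $h$ and $\xi$ are shared. All other random choices are independent.

**Main array.** This stores $z_0(\xi f)$ in $n$ counters.

**Scale counters.** These are $O(\ell)$ independent sums, each including every tuple independently with probability $1/K$ and with a random sign. Let $\hat Y$ be the upper $1/200$ quantile of their absolute values. The stream's *scale* is $\tau=\max(2\hat Y,\delta)$.

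**Four probes.** A probe sketches the vector $x(t)=\gamma(t)f(t)$. In the *estimation probe*, $\gamma=\xi$. In each of three *selection probes*, the $\gamma(t)$ are independent and uniform on the multiples of $\delta$ in $[-1,1]$. A probe consists of two hierarchies, together with a norm test and a correction array at each depth.

*Hierarchies.* A hierarchy of height $R$ gives each tuple a root in $G_0$ and digits $\theta_1(t),\dots,\theta_R(t)\in\{\pm1\}^{d'}$. Each digit has $d$ payload bits and two independent random bits.

- In the *primary* hierarchy, the root is $h_0(t)$ and the payload is the $L$ digits of $h(t)$.
- In the *backup* hierarchy, the root is independent and uniform. The payload is $h_0(t)$, padded to $r_1=\lceil(\log_2n)/d\rceil$ digits, followed by the $L$ digits of $h(t)$.

A *node* of depth $r$ is a root followed by $r$ digits. Define

$$\phi_r(t)=\sum_{j=r+1}^R3^{r+1-j}\theta_j(t),\qquad w_r(x)[v]=\sum_{t\text{ in node }v}x(t)\,(1,\phi_r(t))\in\mathbb R^{1+d'}.$$

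At each depth we store a Lemma 1 sketch of $w_r(x)$ with sparsity $s_r$, where

$$s_0=(d'+1)K,\qquad s_{r+1}=(d'+1)2^{d'}k_r,\qquad k_r=\lceil 6C_1K2^{-r}+\ell/(r+1)\rceil .$$

We use version (a) for $r\le\log_2L$ and version (b) at greater depths.

Decoding proceeds from the roots downward. Suppose $\tilde w_{r-1}[v]=(a,p)$, and let $\beta$ be the coordinatewise sign of $ap$, with ties broken arbitrarily. The *prediction* $\pi_r$ assigns

$$P_\beta(a,p)=\big(a,\,3(p-a\beta)\big)$$

to the child $v\beta$, and zero to the other children of $v$. We set $\pi_0=0$. By linearity, we can decode $w_r(x)-\pi_r$. Adding $\pi_r$ back and clipping all entries to $[-2N^DM,2N^DM]$ gives $\tilde w_r$.

Summing first coordinates over the nodes that make up each cell gives a candidate for $z_r=z_r(x)$. This uses depth $r$ of the primary hierarchy or depth $r+r_1$ of the backup.

*Norm tests.* We store $O(\ell)$ random sign measurements of $z_r$. For each candidate they give a number $\rho$ that lies between its Euclidean error and twice that error, except with probability $\delta$ [13, Chapter 9]. Let $\rho_r$ be the smaller of the two numbers, and let $\tilde z_r$ be the corresponding candidate.

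*Correction arrays.* We store one CountSketch row of $z_r$, with $m_r=\lceil K2^{-r}\rceil$ counters, bucket hash $b_r$ and signs $\zeta_r$. The probe reports $\eta_r=\rho_r\sqrt{2/m_r}$ and, for any requested cell $u$,

$$\hat z_r[u]=\tilde z_r[u]+\zeta_r(u)\sum_{v:\,b_r(v)=b_r(u)}\zeta_r(v)\big(z_r[v]-\tilde z_r[v]\big). \tag{6}$$

Every counter is a linear function of $f$, which determines insertion, deletion and merging.

### 3.3 Join Size Estimation

A cell $u$ of depth $r$ *passes* for stream $a$ if at least one of that stream's selection probes has

$$|\hat z_r[u]|>T_r:=\alpha^{-1}\Gamma^r(\tau_a+\eta_r).$$

Put $H_{a,0}=G_0$, and let $H_{a,r}$ consist of the passing children of cells in $H_{a,r-1}$. With $\hat z_{a,r}$ taken from the estimation probes, the output is

$$\hat J=Z(f_1,\dots,f_q)-\sum_{r=1}^L\ \sum_{\substack{u_a\in H_{a,r}\ (a\in[q])\\u_1+\dots+u_q\in Q_r}}\ \prod_{a}\hat z_{a,r}[u_a]. \tag{7}$$

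## 4 THEORETICAL ANALYSIS

### 4.1 Unbiasedness of PrefixSketch

**Theorem 2.** *For all frequency vectors, $\mathbb E\hat J=J$.*

*Proof.* Condition on everything except the correction arrays of the estimation probes. In (6), the term $v=u$ turns $\tilde z_r[u]$ into $z_r[u]$, and every other term has mean zero. This holds whether or not decoding succeeded. Arrays of different streams are independent, so the conditional mean $\bar J$ of $\hat J$ is (7) with $\hat z_{a,r}$ replaced by $z_r(\xi f_a)$.

Consider tuples $t_1,\dots,t_q$ with sum $\omega$. Their term is subtracted at depth $r$ exactly when $h_r(\omega)\in Q_r$ and $h_r(t_a)\in H_{a,r}$ for all $a$. This happens for at most one $r$, and only if $\omega\ne0$ and $h_0(\omega)=0$. Therefore

$$\bar J=J+\sum_{\omega\ne0}\xi(\omega)\Psi(\omega), \tag{8}$$

where $\Psi(\omega)$ sums $\prod_af_a(t_a)$ over the false matches with sum $\omega$ that are not subtracted. The function $\Psi$ is independent of $\xi$, and $\mathbb E\xi(\omega)=0$ for $\omega\ne0$. □

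### 4.2 Variance of PrefixSketch

**Theorem 3.** *For every query there is a constant $C=C(D)$ with the following property. Let $\varepsilon\in(0,1]$, $k\ge1$ and $L\ge\log_2(nNM)$, and let $n\ge C\varepsilon^{-6}(k+L^2\log L)$ be a power of two. With fully random hashing, PrefixSketch uses at most $(1+\varepsilon)n$ counters per stream. For all frequency vectors with entries in $[-M,M]$,*

$$\operatorname{Var}\hat J\le V_k+\varepsilon\Phi_k/n+2^{-L}.$$

*This is $O(\Phi_k/n)+2^{-L}$, and at most $(2+\varepsilon)\Phi_k/n+2^{-L}$ for inner products. The update time is $L^{O(1)}$, and the expected query time is $n^{\lceil q/2\rceil}L^{O(1)}$.*

We choose $c_2$ and then $C$ so that

$$12B\alpha\le1,\qquad k\le\alpha^5n,\qquad K\ge L^2\log L .$$

Call a quantity *negligible* if it is at most $2^{O(L)}\delta^{\Omega(1)}$, with constants independent of $c_1$. The numbers of cells and of tuple combinations are $2^{O(L)}$ in this sense. So are $1/\alpha$ and, thanks to clipping, all reported values. Negligible terms and events therefore contribute negligibly to the variance. We omit them from the inequalities below, and choose $c_1$ so that their total contribution is at most $2^{-L-1}$.

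The proof uses four lemmas, proved in Sections 4.3 and 4.4.

**Lemma 4.** *Except with negligible probability, every stream satisfies*

$$\sum_t\min\big(1,f_a(t)^2/\tau_a^2\big)\le K\qquad\text{and}\qquad K\tau_a^2\le4000\,\sigma_a^2 .$$

We condition on such scales from now on. Theorem 2 remains valid under this conditioning. The first inequality implies that at most $K$ entries exceed $\tau_a$ in magnitude, and hence that $\|(f_a)_{-K}\|^2\le K\tau_a^2$.

Call the $K$ largest tuples of a stream its *head*. Let $n_{a,u}$ be the number of head tuples of stream $a$ with $h_0(t)=u$. Put $\kappa=1$ if $\sum_un_{a,u}^2\le C_1K$ for every $a$, and $\kappa=n$ otherwise.

**Lemma 5.** *For a suitable $C_1=C_1(D)$, we have $\mathbb E\kappa^{2q}\le2$. Moreover, for all $\omega\in\Omega$ and $r\ge1$,*

$$\mathbb E\big[\kappa^{2q}\,\mathbf 1\{h_r(\omega)\in Q_r\}\big]\le\frac{2}{nB^{r-1}} .$$

**Lemma 6.** *Fix any $h$. Every probe of a stream with scale $\tau$ has the following properties.*

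*(a) Condition on everything except the correction arrays. Outside an event of negligible probability, $\operatorname{Var}\langle c,\hat z_r\rangle\le\eta_r^2\|c\|^2$ for all depths $r$ and vectors $c$.*

*(b) $\|\eta_r\|_{L^{4q}}=O(\kappa\Lambda^r\tau)$.*

Put $p_r=12\alpha^2\Gamma^{-2r}$, $\mu_a(t)=\min(1,\alpha^2f_a(t)^2/\tau_a^2)$ and $\nu_a=\sum_t\mu_a(t)$. By Lemma 4, $\nu_a\le K$.

**Lemma 7.** *Fix any $h$. For every stream $a$ and depth $r\ge1$:*

*(a) $\Pr[u\in H_{a,r}]\le p_r+12\,z_r(\mu_a)[u]$ for every cell $u$.*

*(b) $\mathbb E|H_{a,r}|\le24K$.*

*(c) $f_a(t)^2\Pr[h_r(t)\notin H_{a,r}]=O\big(\kappa^2\alpha^{-2}(\Gamma\Lambda)^{2r}\tau_a^2\big)$ for every tuple $t$.*

*Proof of the variance bound in Theorem 3.* We have $\operatorname{Var}\hat J=\operatorname{Var}\bar J+\mathbb E(\hat J-\bar J)^2$. For $A\subseteq[q]$, let $F_A=\mathop{*}_{b\notin A}|f_b|$, where the empty convolution is the indicator of zero.

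**Step 1: surviving false matches.** By (8), $\operatorname{Var}\bar J=\mathbb E\sum_{\omega\ne0}\Psi(\omega)^2$. Let $S$ attain $V_k$, and put

$$x_{a,r}(t)=|f_a(t)|\,\mathbf 1\{t\in S_a,\ h_r(t)\notin H_{a,r}\}.$$

A surviving false match either has some $t_a\notin S_a$, or is never exposed, or has an unselected tuple at the depth where it is exposed. Thus

$$|\Psi(\omega)|\le\mathbf 1\{h_0(\omega)=0\}W_S(\omega)+\mathbf 1\{h_L(\omega)=0\}F_\emptyset(\omega)+\sum_{r}\mathbf 1\{h_r(\omega)\in Q_r\}\sum_a(x_{a,r}*F_{\{a\}})(\omega).$$

Let $X_1,X_2,X_3$ be the expected sums of squares of these three terms over $\omega\ne0$. Then $X_1=V_k$. Since $\prod_a\|f_a\|^2\le2^{4DL}$ and $d\ge4D+2$, (3) gives $X_2=O(2^{-2L}/n)$.

Given $h$, Minkowski's inequality and Lemma 7(c) yield

$$\mathbb E\big[(x_{a,r}*F_{\{a\}})(\omega)^2\mid h\big]=O\big(\kappa^2\alpha^{-2}(\Gamma\Lambda)^{2r}\tau_a^2\big)\,(\mathbf 1_{S_a}*F_{\{a\}})(\omega)^2 .$$

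For fixed $\omega$, the events $h_r(\omega)\in Q_r$ are disjoint. Lemma 5 and (3) therefore give

$$X_3\le O(1)\sum_{r,a}\frac{(\Gamma\Lambda)^{2r}}{nB^{r-1}}\cdot\frac{k\tau_a^2}{\alpha^2}\prod_{b\ne a}\|f_b\|^2=O\Big(\frac{k}{\alpha^2K}\cdot\frac{\Phi_k}{n}\Big)=O\Big(\frac{\alpha^2\Phi_k}{n}\Big).$$

The second step uses $B\ge2(\Gamma\Lambda)^2$, Lemma 4 and (1). By (5) and $1/\alpha\le n$,

$$\operatorname{Var}\bar J\le(1+\alpha)X_1+2(1+\alpha^{-1})(X_2+X_3)\le V_k+O(\alpha\Phi_k/n)+O(2^{-2L}). \tag{9}$$

**Step 2: noise in the subtracted terms.** Write $\hat z_{a,r}=z_r(\xi f_a)+\Delta_{a,r}$ and expand (7). Then $\bar J-\hat J$ is the sum, over depths $r$ and nonempty $A\subseteq[q]$, of $\langle c_{A,r},\bigotimes_{a\in A}\Delta_{a,r}\rangle$. The coefficients are supported on $\prod_{a\in A}H_{a,r}$, where they equal

$$c_{A,r}\big((u_a)_{a\in A}\big)=\sum_\omega\xi(\omega)\,F'_{A,r}(\omega)\,\mathbf 1\Big\{h_r(\omega)+\sum_{a\in A}u_a\in Q_r\Big\}.$$

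Here $F'_{A,r}$ is the convolution of the vectors $f_b$, $b\notin A$, each restricted to the tuples in its selected cells. In particular $|F'_{A,r}|\le F_A$.

Under the conditioning in the proof of Theorem 2, the $\Delta_{a,r}$ are independent and centered. The terms of the expansion are thus uncorrelated. Lemma 6(a) bounds the covariance matrix of each $\Delta_{a,r}$ by $\eta_{a,r}^2I$, so

$$\mathbb E(\hat J-\bar J)^2\le\sum_{r,A}\mathbb E\Big[\|c_{A,r}\|^2\prod_{a\in A}\eta_{a,r}^2\Big].$$

Fix $h$ and the selected sets. The entries of $c_{A,r}$ are polynomials of degree at most $2D$ in the signs defining $\xi$. Apply Hölder's inequality with $\|c_{A,r}\|^2$ in $L^2$ and each $\eta_{a,r}^2$ in $L^{2q}$. By (2), Lemma 6(b) and orthonormality, the $(r,A)$ term is conditionally at most

$$O(\kappa^{2q}\Lambda^{2qr})\prod_{a\in A}\tau_a^2\ \sum_\omega F_A(\omega)^2\,\mathcal N(\omega), \tag{10}$$

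where $\mathcal N(\omega)$ counts the $(u_a)\in\prod_{a\in A}H_{a,r}$ with $h_r(\omega)+\sum_{a\in A}u_a\in Q_r$.

Given $h$, the selected sets of different streams are independent. By Lemma 7(a),

$$\Pr[u\in H_{a,r}]\le\min\big(\Pr[u\in H_{a,r}],\,p_r\big)+12\,z_r(\mu_a)[u].$$

Each of the two summands has total $O(K)$ over $u$, by Lemma 7(b) and $\nu_a\le K$. Expand the product of these bounds over $a\in A$. If some stream uses the first summand, then fixing the other cells leaves fewer than $B$ choices for its cell, each of weight at most $p_r$. Hence

$$\mathbb E[\mathcal N(\omega)\mid h]\le O(p_rK^{|A|-1})+O(1)\sum_{(t_a)_{a\in A}}\mathbf 1\Big\{h_r\Big(\omega+\sum_{a\in A}t_a\Big)\in Q_r\Big\}\prod_{a\in A}\mu_a(t_a).$$

Pick any $a\in A$. Lemma 5 gives

$$\mathbb E[\kappa^{2q}\mathcal N(\omega)]=O(K^{|A|-1})\Big(p_r+\frac{\nu_a}{nB^{r-1}}\Big).$$

By Lemma 4, we have the three estimates

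$$\tau_a^2p_r=O(\alpha\Gamma^{-2r}\sigma_a^2/n),\qquad \tau_a^2\nu_a\le k\tau_a^2+\alpha^2\sigma_a^2=O(\alpha\sigma_a^2),\qquad K\tau_b^2=O(\|f_b\|^2).$$

Together with (3), (1) and $B\ge\Gamma^2$, they bound the expectation of (10) by

$$O\big(\alpha\Lambda^{2qr}\Gamma^{-2r}\big)\,\frac{\sigma_a^2}{n}\prod_{b\ne a}\|f_b\|^2=O(\alpha4^{-r}\Phi_k/n).$$

Summing over $r$ and $A$ gives $\mathbb E(\hat J-\bar J)^2=O(\alpha\Phi_k/n)$. Add (9). For small $c_2$, the $O(\alpha)$ coefficients total at most $\varepsilon$. For large $C$, $L$ is large enough that $O(2^{-2L})\le2^{-L-1}$. □

### 4.3 Effectiveness of Finding Frequent Cells

*Proof of Lemma 4.* Drop the index $a$, and let $Y$ be one scale counter. Let $\tau_*$ be the infimum of the $y>0$ with $\sum_t\min(1,f(t)^2/y^2)\le K$.

If $\tau_*>0$, the sum equals $K$ at $\tau_*$. Let $W$ be the sum of $\min(f(t)^2,\tau_*^2)$ over the tuples included in $Y$. Then $\mathbb EW=\tau_*^2$ and $\mathbb EW^2\le2\tau_*^4$, so the Paley–Zygmund inequality gives $\Pr[W\ge\tau_*^2/2]\ge1/8$. Given the included tuples, $\mathbb EY^2\ge W$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$, so $\Pr[Y^2\ge W/2]\ge1/12$. Thus $\Pr[|Y|\ge\tau_*/2]\ge1/96$. This is trivial if $\tau_*=0$.

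In the other direction, one of the $k$ largest tuples is included with probability at most $k/K\le1/1000$. Markov's inequality for the remaining tuples gives $\Pr[Y^2>1000\sigma^2/K]\le1/500$.

Since $1/500<1/200<1/96$, Chernoff bounds give $\tau_*/2\le\hat Y\le\sigma\sqrt{1000/K}$ except with probability $\delta$. Both claims follow. □

*Proof of Lemma 7.* Drop the index $a$. Call a cell $u$ *large* if $|z_r[u]|>\tau/(2\alpha)$ in some selection probe. Chebyshev's inequality over the multipliers gives

$$\Pr[u\text{ is large}]\le3\min\Big(1,\ \frac{4\alpha^2}{\tau^2}\sum_{t:\,h_r(t)=u}f(t)^2\Big)\le12\,z_r(\mu)[u].$$

A cell that is not large passes only if some probe errs by more than $T_r/2$. Condition on everything except the correction arrays. By Lemma 6(a), this has probability at most $p_r$, which proves (a).

Under the same conditioning, passing at depth $r$ is independent of $H_{r-1}$. Hence

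$$\mathbb E|H_r|\le Bp_r\,\mathbb E|H_{r-1}|+12K .$$

Since $Bp_r\le\alpha\le1/2$ and $\alpha|H_0|\le K$, induction proves (b).

For (c), fix a depth $j\le r$ and put $u=h_j(t)$. By Lemma 6(b),

$$\vartheta:=\|T_j\|_{L^2}=O\big(\kappa\alpha^{-1}(\Gamma\Lambda)^j\tau\big).$$

We may assume $f(t)\ne0$. Put $y=\vartheta^{2/3}|f(t)|^{1/3}$. If a probe has $|\hat z_j[u]|\le T_j$, then

$$T_j>y,\qquad\text{or}\qquad|\hat z_j[u]-z_j[u]|>y,\qquad\text{or}\qquad|z_j[u]|\le2y .$$

The first event has probability at most $\vartheta^2/y^2$. So does the second, by Lemma 6(a) and $\eta_j\le T_j$. Given all other multipliers, the third confines $\gamma(t)$ to an interval of length $4y/|f(t)|$, so it has probability at most $2y/|f(t)|$. The total is $4(\vartheta/|f(t)|)^{2/3}$.

The three probes are independent, so $f(t)^2\Pr[u\text{ does not pass}]\le64\vartheta^2$. Summing this geometric bound over $j\le r$ proves (c). □

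### 4.4 Analysis of the Probes

Tuples of a multi-way join can share attribute values, so their hash values are dependent. Lemma 5 controls this dependence, and the backup hierarchy covers the exceptional case.

*Proof of Lemma 5.* Fix a stream. For nonzero $v\in G_0$ put

$$Y_v=\frac1K\Big(\sum_{t\in\text{head}}(-1)^{\langle v,h_0(t)\rangle}\Big)^2 .$$

Put $Y_0=0$ and $\bar Y=\frac1n\sum_vY_v$. Parseval's identity and $K\le n$ give $\sum_un_{a,u}^2\le K(1+\bar Y)$.

For $v\ne0$, the map $t\mapsto(-1)^{\langle v,h_0(t)\rangle}$ is a uniformly random character. By (2), $\|Y_v\|_{L^j}\le(2j-1)^D$ for $j\ge1$. Linearly independent vectors $v$ give independent variables $Y_v$.

Let $p=\lfloor\frac12\log_2n\rfloor$, and write $\mathbb E\bar Y^p=\mathbb E\prod_{i\le p}Y_{v_i}$ for independent uniform $v_1,\dots,v_p$. Call $i$ *dependent* if $v_i$ lies in the span of its predecessors. Any given $j$ indices are all dependent with probability at most $n^{-j/2}$.

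Suppose exactly $j$ indices are dependent. Separate them from the others by Cauchy–Schwarz, use Hölder's inequality on the dependent factors, and use independence on the rest. The expectation over $h_0$ is then at most $3^{D(p-j)}(4p)^{Dj}$. Therefore

$$\mathbb E\bar Y^p\le\big(3^D+(4p)^Dn^{-1/2}\big)^p\le C_2^{\,p}$$

for some $C_2=C_2(D)$. Since $p\ge\frac13\log_2n$, Markov's inequality and a union bound over the streams give $\Pr[\kappa=n]\le n^{-2q-1}$ for large enough $C_1$. This proves the first claim.

The event $h_r(\omega)\in Q_r$ is impossible for $\omega=0$. Otherwise it requires $h_0(\omega)=0$, and also that the next $r-1$ digits vanish. These digits are independent of $h_0$, and hence of $\kappa$. Since $\mathbb E[\kappa^{2q}\mathbf 1\{h_0(\omega)=0\}]\le2/n$, the second claim follows. □

*Proof of Lemma 6.* For (a), let $e=z_r-\tilde z_r$. By (6),

$$\langle c,\hat z_r-z_r\rangle=\sum_{u<v}\zeta_r(u)\zeta_r(v)\,\mathbf 1\{b_r(u)=b_r(v)\}\,(c_ue_v+c_ve_u).$$

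Its variance is at most $2\|c\|^2\|e\|^2/m_r$. This is at most $\eta_r^2\|c\|^2$ when the norm test succeeds.

For (b), consider either the backup hierarchy, or the primary hierarchy when $\kappa=1$. Let $x_H$ be the restriction of $x$ to the head. Call a node *crowded* if it contains at least two head tuples.

**Few nodes are crowded.** Reveal the head tuples' nodes one at a time. The number of crowded nodes at depth $r$ is at most the number of tuples that land in an occupied node.

In the backup hierarchy, each tuple does so with conditional probability at most $K/(n4^r)\le4^{-r}$. In the primary hierarchy, the bound is $j_t4^{-r}$, where $j_t$ counts the earlier head tuples with the same root. Here $\sum_tj_t\le C_1K$.

In both cases the count is dominated by a sum of independent Bernoulli variables with mean at most $C_1K4^{-r}$. It exceeds $k_r$ with probability at most

$$\big(eC_1K4^{-r}/k_r\big)^{k_r}\le2^{-(r+1)k_r}\le\delta .$$

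**Prediction is stable at other nodes.** Let $v$ be a node of depth $r<R$ that is not crowded. Suppose its estimate $(a,p)$ is at distance $\varrho$ from $w_r(x_H)[v]$. We claim that the prediction on its children is within $40d'\varrho$ of $w_{r+1}(x_H)$.

We use the following facts, which are immediate from the definitions:

- $\|P_\beta\|\le7\sqrt{d'}$ and $\|(1,\phi_r(t))\|\le2\sqrt{d'}$.
- $\phi_r=\theta_{r+1}+\phi_{r+1}/3$.
- Each coordinate of $\phi_r$ has magnitude at least $1/2$ and the same sign as in $\theta_{r+1}$.

If $v$ contains no head tuple, the error is at most $7\sqrt{d'}\varrho$. Otherwise let $t$ be its head tuple. If $\beta=\theta_{r+1}(t)$, then $P_\beta$ maps the true parent value to the true child value, and the same bound holds.

If $\beta\ne\theta_{r+1}(t)$, then $|x(t)|\le2\varrho$, since otherwise $a$ and every coordinate of $p$ would have the correct sign. The true parent and child values then have norm at most $4\sqrt{d'}\varrho$. So $\|(a,p)\|\le5\sqrt{d'}\varrho$, and the error is at most $35d'\varrho+4\sqrt{d'}\varrho$. This proves the claim.

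**Errors grow geometrically.** Put $e_r=\|\tilde w_r-w_r(x_H)\|$, $e_{-1}=0$ and $y_r=\|w_r(x-x_H)\|$.

For $r\ge1$, the children of crowded nodes occupy at most $s_r$ coordinates. At depth zero, the head occupies at most $s_0$. Outside these coordinates, $w_r(x)-\pi_r$ has norm at most $y_r+40d'e_{r-1}$. This vector is independent of the depth-$r$ sketch matrix, and clipping cannot increase the distance to $w_r(x)$. Except with negligible probability, Lemma 1 therefore gives, at all depths,

$$\|\tilde w_r-w_r(x)\|\le C_0y_r+\lambda e_{r-1},\qquad e_r\le(C_0+1)y_r+\lambda e_{r-1}.$$

Fix all roots and digits. The multipliers of distinct tuples are orthogonal, so $\mathbb Ey_r^2\le4d'\|f_{-K}\|^2\le4d'K\tau^2$. By (2), $\|y_r\|_{L^{4q}}=O(\sqrt K\tau)$. For a selection probe, we apply (2) after conditioning on the magnitudes $|\gamma(t)|$. Unrolling the recursion shows that $\|\tilde w_r-w_r(x)\|$ has $L^{4q}$ norm $O(\lambda^r\sqrt K\tau)$.

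**From nodes to cells.** A cell of depth $r$ consists of $4^r$ primary nodes, or of $n4^{r+r_1}$ backup nodes. By Cauchy–Schwarz, when $\kappa=1$ the error of the primary candidate has $L^{4q}$ norm $O((2\lambda)^r\sqrt K\tau)$.

For every $h$, the backup candidate obeys this bound with an extra factor $\sqrt n\,(2\lambda)^{r_1}$. This factor is $O(n)$, because $2\lambda\le2^{d/2}$. Finally, $\rho_r$ is at most twice the smaller error, $m_r\ge K2^{-r}$, and $2\sqrt2\,\lambda\le\Lambda$. This proves (b). □

### 4.5 Space and Time

We now complete the proof of Theorem 3. Each hierarchy has height at most $2L$, and $s_r=O(K2^{-r}+L/(r+1))$. The dimension at depth $r$ is $U_r=O(n2^{d'r})$, so $\log(eU_r/s_r)=O(r+\log(1/\alpha))$. A hierarchy therefore uses

$$\sum_{r\le\log_2L}O\Big((K2^{-r}+L)\big(r+\log\tfrac1\alpha\big)\Big)+\sum_{\log_2L<r\le2L}O\big((K2^{-r}+L/r)L\big)=O\big(K\log\tfrac1\alpha\big)$$

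counters, since $K\ge L^2\log L$. The norm tests, correction arrays and scale counters add $O(K+L^2)$. For small $c_2$, the total outside the main array is at most $\varepsilon n$. For integer frequencies, each counter is an integer multiple of $\delta3^{-2L}$ and fits in $O(L)$ bits.

An update changes $O(L)$ coordinates of sketched vectors, each in time $L^{O(1)}$. Decoding takes time $nL^{O(1)}$, since version (a) of Lemma 1 is used only when $U_r\le nL^{O(1)}$. The Walsh–Hadamard transform computes $Z$.

To evaluate a depth of (7), convolve the selected entries of the first $\lceil q/2\rceil$ streams, do the same for the others, and match the two lists after sorting. By Lemma 7(b) and conditional independence of the streams, the expected time is $n^{\lceil q/2\rceil}L^{O(1)}$. □

### 4.6 Optimality

**Theorem 8.** *Let $M>1$ and $k\ge1$. Suppose an inner-product estimator sees only a random $m\times N$ matrix $A$, its own coins, and $Af,Ag$. Suppose it is unbiased for all real $f,g\in[-M,M]^N$. Then there is an input $f=g$ with $\Phi_k\le2M^2$ on which its variance is at least $4(M-1)^2(1/m-1/N)$.*

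*Proof.* Let $P$ project onto the row space of $A$, and choose a basis vector $e_i$ with $\mathbb E\|Pe_i\|^2\le m/N$. Put $T=M-1$ and $f=g=Te_i+v$, where $v$ is uniform on the unit sphere. Then $\Phi_k\le2\|f\|^2\|f_{-k}\|^2\le2M^2$.

Let $Y$ be the estimate. We may assume that its variance, including the randomness of $v$, is finite. Unbiasedness gives $\mathbb E[Y\mid v]=T^2+1+2Tv_i$, so $\operatorname{Cov}(Y,v_i)=2T/N$. Given $A$ and the coins, $Y$ depends only on $Pv$. By reflection symmetry, the conditional mean of $v$ given $Pv$ is $Pv$. Hence

$$2T/N=\operatorname{Cov}\big(Y,(Pv)_i\big)\le\sqrt{\operatorname{Var}Y\cdot m/N^2}.$$

Thus $\operatorname{Var}Y\ge4T^2/m$. Subtracting $\operatorname{Var}\mathbb E[Y\mid v]=4T^2/N$ gives the claimed bound for the average conditional variance, and hence for some $v$. □

As $M$ and $N/m$ grow, this lower bound is at least $(2-o(1))\Phi_k/m$. PrefixSketch has the form in Theorem 8 if each of the two streams keeps both sets of auxiliary counters, which gives $m\le(1+2\varepsilon)n$.

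For a general query, let one predicate vary and fix all other attribute values. Give each stream not incident to that predicate a single tuple of frequency 1. The problem becomes an inner product with the same $\Phi_k$. Stacking the two streams' matrices shows that unbiased linear sketches with $m$ counters per stream have variance at least $(1-o(1))\Phi_k/m$ on some input.

## 5 APPLICATIONS

Take $\varepsilon=1$ and $k=\Theta(n)$, where $n$ is a power of two exceeding a large multiple of $L^2\log L$.

### 5.1 Inner Products of Skewed Streams

Theorem 3 gives, with $O(n)$ counters and for every arrival order,

$$\operatorname{Var}\hat J=O\Big(\frac{\|f\|^2\|g_{-k}\|^2+\|f_{-k}\|^2\|g\|^2}{n}\Big)+2^{-L}.$$

Since $\|x_{-k}\|^2\le\|x\|_1^2/k$, the first term is $O\big((\|f\|^2\|g\|_1^2+\|f\|_1^2\|g\|^2)/n^2\big)$. Larsen, Pagh and Tětek [19] bound the mean squared error of the median of three CountSketch rows by $3\|f\|_1^2\|g\|_1^2/n^2$. In our range of $n$, and up to constants and the additive term, we replace one $\ell_1$ norm by an $\ell_2$ norm and guarantee unbiasedness.

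### 5.2 Multi-Way Joins of Zipf Data

Suppose the $i$-th largest frequency of each stream is proportional to $i^{-\beta}$, for a fixed $\beta>1/2$. Then $\sigma_a^2=O(k^{1-2\beta})\|f_a\|^2$. For every fixed query, including chains and cycles, the variance is $O(n^{-2\beta})\prod_a\|f_a\|^2+2^{-L}$. The bound for the plain sketch (4) is $O(n^{-1})\prod_a\|f_a\|^2$.

## 6 RELATED WORK

### 6.1 Join Size Estimation

Multi-way AGMS sketches are due to Dobra et al. [8]. Pagh [9] combined CountSketches by convolution, and Heddes et al. [10] applied this idea to multi-way joins. These variance bounds use the full norms of the streams. We claim no novelty for estimator (4).

Coordinated weighted sampling [21, 22] gives bounds that depend on the intersection of the supports. It needs aggregated frequencies, and its bounds are incomparable with ours. Control variates for AGMS sketches appear in [23].

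### 6.2 Separating Frequent and Infrequent Items

The closest works are JoinSketch [1] and the skimmed and Red sketches [5, 6], to which we owe the idea of removing collisions between frequent items. Nelson, Nguyen and Woodruff [20] give a deterministic inner-product guarantee in terms of $\ell_1$ tails, using $O(k\log N)$ measurements. These methods identify or recover the frequent items, whereas PrefixSketch uses only prefixes of their hash values.

### 6.3 Sparse Recovery

Several of our ingredients come from sparse recovery. The scale counters and the thresholded descent with anti-concentrated multipliers adapt ideas of Nakos and Song [15]. Geometrically shrinking budgets appear in Gilbert et al. [16], and nested hashed signals in Porat and Strauss [17]. Indyk, Price and Woodruff [18] read location bits from a ratio of measurements, with precision governed by the signal-to-noise ratio. Recovery across scales is studied by Indyk and Price [24].

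Our additions are the prediction step, which makes the cost of all depths summable, and the unbiased cancellation (7) with its analysis for dependent tuple hashes.

## 7 CONCLUSION

For every fixed equi-join query, PrefixSketch is exactly unbiased and comes within $\varepsilon\Phi_k/n+2^{-L}$ of the oracle bound $V_k$. It uses $(1+\varepsilon)n$ linear counters, assuming fully random hashing and a power of two $n\ge C\varepsilon^{-6}(k+L^2\log L)$. We leave open whether the $L^2\log L$ term can be removed, whether queries on more than two streams can be answered in near-linear time, and whether the constants can be made practical.
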